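# Adam and AdamW Are Universal Statistical Query Learners on Convex Losses with Arbitrarily Small Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex loss with a small Lipschitz constant is expected to make Adam behave like stochastic gradient descent (SGD). We prove that the two optimizers nevertheless have very different learning power on such losses. For every statistical query algorithm and every $\gamma>0$, there is a convex $\gamma$-Lipschitz loss on which unmodified Adam and AdamW reproduce that algorithm with polynomial overhead. This includes finite-precision gradient training of arbitrary deep networks. One loss works for all decay rates, all batch sizes and all small learning rates. In contrast, when labels are noisy and the input distribution is known, small-step SGD on any convex loss can be simulated in logarithmically many rounds of queries.

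We apply both results to a noisy parity problem in dimension $d$. Adam learns it at polynomial cost on a convex loss, while small-step SGD has cost $\exp(\Omega(\sqrt d))$ on every convex loss.

## 1 Introduction

Adam [2] and AdamW [3] are standard optimizers in deep learning. They differ from momentum SGD by dividing each coordinate of the step by a stabilizer $\epsilon$ plus a running estimate of the gradient size. On a $\gamma$-Lipschitz loss this divisor lies in $[\epsilon,\epsilon+\gamma]$. The Lipschitz constant therefore measures how far one step of Adam can depart from one step of momentum SGD.

Lashkari and Gheibi [1] carried the stability analysis of SGD [4, 5] over to Adam and AdamW. They recommend a convex loss with a small Lipschitz constant and a small maximum value. Their analysis rests on the premise that Adam behaves like SGD on such a loss. We ask what this choice of loss actually does to the set of problems that the optimizer can learn.

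Our contributions are as follows. First, we show that convexity and a small Lipschitz constant do not prevent Adam or AdamW from executing any statistical query algorithm (Theorem 1). Adam even ends at a global minimizer of the loss, and the algorithm's output is encoded in which minimizer it selects. Second, we show that under label noise the same assumptions confine small-step SGD to logarithmically many rounds of adaptivity (Theorem 2). Third, we separate the two optimizers when each is given its best convex loss (Corollary 2). Fourth, we identify the effect of the Lipschitz constant: Adam's extra power costs a polynomial in $\epsilon/\gamma$, and this cost cannot be removed.

These are results about what an optimizer can do. The loss in Theorem 1 is engineered, its polynomial overhead is large, and its model is nonlinear in the parameters. We make no such claim for the particular losses used in [1].

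## 2 Related Work

Hardt et al. [4] proved that SGD is stable on smooth convex losses, and Bassily et al. [6] treated nonsmooth losses. The analysis in [1] regards Adam's update as non-expansive. That step is argued only approximately, and we do not use it. Nguyen et al. [7] give a stability bound for Adam without momentum that grows exponentially with the number of steps. Boudou et al. [8] show that non-affine gradient aggregation fails to preserve monotonicity. We show that Adam's nonlinearity, however weak, is enough for general computation.

Known separations between Adam and SGD, such as [9, 10], fix a loss and compare the optimizers on it. Our lower bound for SGD holds for all convex losses. Our construction also differs from the non-convergence examples of Reddi et al. [11]: Adam minimizes our loss, and $\beta_2$ may be arbitrarily close to one.

The closest results to Theorem 1 are those of Abbe and Sandon [13] and Abbe et al. [14]. They emulate learning algorithms by gradient descent on specially built *nonconvex* models. Reference [14] identifies gradient descent with limited precision and large batches with the statistical query model of Kearns [12]. Chatziafratis et al. [15] encode computations in online gradient descent on a convex problem, using a prescribed sequence of examples. Our examples are independent draws from an unknown distribution, and the learning rate may tend to zero while the loss stays fixed.

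Feldman et al. [16] rule out convex relaxations for problems that are hard for statistical queries. Chornomaz et al. [17] bound the dimension of reductions to convex optimization, and like them we allow a general map from parameters to predictors. Staircase functions separate neural networks from linear methods [18]. Our test problem has a staircase structure and is easy for statistical queries.

We borrow several techniques. Randomly shifted rounding of query answers appears in [19]. Sequencing the steps of a gradient method through a maximum of convex functions is familiar from lower bounds such as [20]. Theorem 2 adapts the analysis of relatively smooth optimization [21] to whole trajectories, and uses a label-free proxy loss as in [22].

## 3 Preliminaries

Let $X$ and $Y$ be finite input and label sets, and let $P$ be an unknown distribution on $Z=X\times Y$. Norms are Euclidean, and $O(\cdot)$ hides absolute constants only.

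**Definition 1 (Loss and model).** A convex $\gamma$-Lipschitz loss is a function $\ell(\theta;z,\xi)$ that is convex and $\gamma$-Lipschitz in $\theta\in\mathbb R^K$ for every $z\in Z$ and $\xi\in\{\pm1\}$. Here $\xi$ is a fair coin independent of the data. The risk is $R(\theta)=\mathbb E\,\ell(\theta;z,\xi)$. A model assigns to each $\theta$ and $x$ a label distribution $f^\theta(x)$. It is $\Lambda$-Lipschitz if $f^\theta(x)$ and $f^{\theta'}(x)$ are always within total variation distance $\Lambda\|\theta-\theta'\|$.

Iteration $t$ draws $b$ fresh examples and one fresh coin $\xi_t$. The vector $g_t$ is the average of the $b$ subgradients at $\theta_{t-1}$. For a piecewise linear loss we use the gradient of a maximizing affine piece, with $\operatorname{sign}(0)=1$. For $\beta_1,\beta_2\in[0,1)$ and a sequence $e$, define the bias-corrected averages
$$(\mathcal A_je)_t=\sum_{k=1}^t\frac{(1-\beta_j)\beta_j^{t-k}}{1-\beta_j^t}\,e_k,\qquad j=1,2 .$$
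We write $\beta=\max(\beta_1,\beta_2)$ and $W=1/(1-\beta)$.

**Definition 2 (Optimizers).** AdamW, with learning rate $\eta$, weight decay $\lambda\ge0$ and stabilizer $\epsilon>0$, is the coordinatewise update
$$\theta_t=(1-\eta\lambda)\theta_{t-1}-\eta\,\frac{(\mathcal A_1g)_t}{\sqrt{(\mathcal A_2g^2)_t}+\epsilon}.$$
Adam is the case $\lambda=0$. SGD with step sizes $h_t>0$ is the update $\theta_t=\theta_{t-1}-h_tg_t$.

**Definition 3 (Statistical queries).** An $(r,q,\tau)$-algorithm works in $r$ rounds. In each round it submits at most $q$ functions $\varphi:Z\to[-1,1]$, chosen using the earlier answers. For each it receives a number within $\tau\le1$ of $\mathbb E_P\varphi$. Any output that can arise from such answers is *legal* for $P$.

We take these algorithms to be deterministic. A randomized one is handled by drawing its random bits in advance.

## 4 Formulation of the Prefix Parity Problem

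Draw a level $l$ uniformly from $\{1,\dots,d\}$. The input $x\in\{0,1\}^d$ has independent uniform bits $x_1,\dots,x_{l-1}$, then $x_l=1$, and then zeros. For an unknown $s\in\{0,1\}^d$, the label is $\chi_s(x)=(-1)^{\langle s,x\rangle}$, flipped with probability $1/4$. The error of a predictor $f$ is the probability that a label drawn from $f(x)$ differs from $\chi_s(x)$.

The problem is easy with $d$ rounds. If $s_1,\dots,s_{i-1}$ are known, the query
$$y\,(-1)^{\sum_{j<i}s_jx_j}\,\mathbf 1[l=i]\tag{1}$$
has mean $(-1)^{s_i}/(2d)$, which reveals $s_i$. Few rounds do not suffice.

**Lemma 1.** For every $(r,q,\tau)$-algorithm and every integer $m\ge1$, one can choose a legal output for each $s$ so that the error, averaged over uniform $s$, is at least
$$\frac12-\frac{rm}{2d}-\frac{rq\,2^{-m}}{\tau^2}.$$

The proofs of all lemmas are in Appendix A.

## 5 Learning Power Analysis

In Subsection 5.1 we construct convex losses on which Adam and AdamW execute a given algorithm. In Subsection 5.2 we bound the power of SGD, and of Adam when $\gamma/\epsilon$ is very small.

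### 5.1 Adam and AdamW Optimizers

We first reduce an algorithm to a sequence of sign comparisons.

**Lemma 2.** Given an $(r,q,\tau)$-algorithm and $\delta\in(0,1)$, there are $n=O(rq/\tau)$ and $\sigma\in(0,1]$ with $1/\sigma=O(n/\delta)$ for which the following holds. Without knowing $P$, one can randomly choose functions $\psi_\omega:Z\to[-1,1]$ for sign strings $\omega$ of length less than $n$, and outputs $f_\omega$ for strings of length $n$. For every $P$, with probability at least $1-\delta$, there is $\omega^*\in\{\pm1\}^n$ such that $f_{\omega^*}$ is legal and
$$\omega_i^*\mu_i\ge\sigma\quad\text{for all }i,\qquad\text{where }\mu_i=\mathbb E_P\,\psi_{\omega^*_{<i}}.$$

It is convenient to work with gradient coordinates in $[-1,1]$ and the normalized update
$$\theta_t=(1-\lambda_0)\theta_{t-1}-hU_t(g),\qquad U_t(g)=\frac{(\mathcal A_1g)_t}{1+\kappa\sqrt{(\mathcal A_2g^2)_t}},\qquad 0<\kappa\le1 .\tag{2}$$
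We call $ht$ the *time* of iteration $t$.

**Lemma 3.**

- (a) The weights in $\mathcal A_j$ sum to one. Those of age at least $i$ sum to at most $\beta_j^i$, and the mean age is at most $\beta_j/(1-\beta_j)$.
- (b) If $|e_t|\le1$ for all $t$, the sums of $\mathcal A_je$ and of $e$ over any interval differ by at most $3W$.
- (c) $U_t$ is odd. On sequences bounded by one, $|U_t(g)-U_t(g')|\le2\sup_k|g_k-g_k'|$.

A *cell* is a pair of coordinates, with sum $u$ and difference $w$. Its two coordinates will receive the gradients
$$\rho_t+a\pi_t\quad\text{and}\quad-\rho_t+a\pi_t,\qquad|\rho_t|\le\tfrac14,\quad|\pi_t|\le1,\tag{3}$$
where $a$ is small. We call $\rho$ the noise and $\pi$ the signal. Apart from weight decay, $u$ changes at iteration $t$ by $-hV_t$, where
$$V_t=U_t(\rho+a\pi)+U_t(-\rho+a\pi),\qquad|V_t|\le4a\tag{4}$$
by Lemma 3(c). The next lemma shows that the noise level $N$ controls how strongly $u$ responds to the signal. Define the gain
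$$G(N)=\frac1{1+\kappa N}-\frac{c_\beta\,\kappa N}{(1+\kappa N)^2},\qquad c_\beta=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\in(0,1].$$

**Lemma 4 (Response of a cell).** We have $G(1/8)-G(1/4)\ge\kappa/16$.

Moreover, let $a$ be below a small absolute constant, let $hW\le a$, and let $I$ be a deterministic interval of iterations with $h|I|\le1/a$. Suppose that, up to the end of $I$, a cell satisfies (3) and $|w_t|\le D_0$, where $D_0\ge1$ and $\lambda_0D_0\le ha$. Suppose that $\rho_t=N\operatorname{sign}(w_{t-1}-\xi_t)$ on $I$, with $N\in\{1/8,1/4\}$. Let $(\bar\pi_t)_{t\in I}$ be i.i.d. in $[-1,1]$, with mean $\mu$ and independent of the coins.

Then there is a random variable $E_I\ge0$ with $\mathbb E\,E_I=O(aD_0^2)$ such that, whenever $\pi_t=\bar\pi_t$ throughout $I$,
$$\Big|\,h\sum_{t\in I}V_t-2a\,G(N)\,\mu\,h|I|\,\Big|\le E_I .$$

The construction uses two cells for each comparison. We push them slightly apart, with a signal that depends on the results of the earlier comparisons. Then we exchange their noise levels and push them back. Because the two gains differ, both cells end up displaced in the same direction. Convexity forces a reaction on the earlier results, but we can make it weak because the cells stay close together. Many short strokes thus write a new result without erasing the old ones.

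**Theorem 1 (Universality).** Let an $(r,q,\tau)$-algorithm that outputs a predictor be given, and let $\gamma,\epsilon>0$ and $\delta\in(0,1)$. There is
$$Q=\operatorname{poly}\big(r,\,q,\,1/\tau,\,1/\delta,\,1+\epsilon/\gamma\big)$$
for which the following holds. Without knowing $P$, one can randomly choose a nonnegative convex $\gamma$-Lipschitz loss in dimension $K\le Q$, together with a $Q$-Lipschitz model.

Run AdamW on this loss from $\theta_0=0$, with any $\beta_1,\beta_2\in[0,1)$, any batch size, and
$$\eta\le\frac{1-\beta}{Q},\qquad T\ge\frac Q\eta,\qquad 0\le\lambda\le\frac1{Q\eta T}.\tag{5}$$
Then, for every $P$, the predictor $f^{\theta_T}$ is a legal output of the algorithm with probability at least $1-2\delta$.

All iterates lie in the unit ball, on which the loss is at most $2\gamma$. For Adam, $\theta_T$ has loss zero on every example. If the algorithm and its queries can be evaluated in polynomial time, so can the loss and its subgradients.

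*Proof.* Apply Lemma 2 and condition on the existence of $\omega^*$. Set $\gamma_0=\min(\gamma/2,\epsilon)$ and $\kappa=\gamma_0/\epsilon$. We construct a 2-Lipschitz loss for the update (2) and rescale it at the end. Choose
$$\nu=\frac{\kappa\sigma}{48},\quad\alpha=\frac\nu{4n},\quad J=\Big\lceil\frac{20}{\alpha\nu}\Big\rceil,\quad S=2nJ,\quad a=\frac{c_*\delta}{nS^4},\quad\Theta=\frac1{2aJ},\quad D=\frac{C_*n}a,$$
where $c_*$ is a small and $C_*$ a large absolute constant. Assume
$$hW\le a,\qquad hT\ge2n/a,\qquad\lambda_0T\le a/D.\tag{6}$$

**Step 1: the loss.** Comparison $i\le n$ has two cells, with sums $u_i,u_i'$ and differences $w_i,w_i'$. One further coordinate $c$ is a clock, so $K=4n+1$. For $\omega\in\{\pm1\}^{i-1}$ put
$$F_{i,\omega}=\psi_\omega(z)(u_i'-u_i)+\alpha\sum_{j<i}\omega_ju_j,\qquad F_i=|u_i'-u_i|+\alpha\sum_{j<i}\max(|u_j|,\nu)-\alpha\nu .$$

There are $S$ working stages. Consecutive blocks of $2J$ stages belong to comparisons $1,\dots,n$. An odd stage $k$ of comparison $i$ has the loss
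$$\ell_k=\tfrac18|w_i-\xi|+\tfrac14|w_i'-\xi|+a\max\Big\{F_i,\ \max_\omega F_{i,\omega}\Big\}.$$
An even stage has the same loss with the two cells of comparison $i$ exchanged. We add an idle stage with $\ell_{S+1}=0$.

If $\omega_ju_j\le0$ for some $j$, then $F_{i,\omega}\le F_i$. Hence evaluating $\ell_k$ requires only the single string $\omega=\operatorname{sign}(u_{<i})$. Furthermore, $F_{i,\omega^*_{<i}}$ is the unique maximizer whenever
$$\omega_j^*u_j\ge\nu\ \text{ for all }j<i,\qquad 2|u_i'-u_i|<\alpha\nu .\tag{7}$$

For $1\le k\le S+1$ let $\varsigma_k=1-k/(2S+2)\in[\frac12,1)$. Put $c_0=0$ and $c_k=c_{k-1}+\Theta\varsigma_k/(1+\kappa\varsigma_k)$. Take the continuous convex function that has slope $-\varsigma_k$ on $[c_{k-1},c_k]$ and vanishes at $c_{S+1}$. Denote its affine pieces by $\Phi_k$. The loss is
$$\ell=\max\Big\{0,\ \max_{k\le S+1}\big(\ell_k+\Phi_k(c)\big)\Big\}.$$
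It is convex and nonnegative. On each affine piece, the clock derivative has size at most $1$, four other derivatives have size at most $\frac14+a$, and the rest have size at most $a\alpha$. So $\ell$ is 2-Lipschitz, and every cell always satisfies (3).

**Step 2: deterministic bounds.** Consider times up to $2n/a$. By (4), all cell sums have size at most $8n$.

While a difference $w$ exceeds $1$, its noise is nonnegative in every stage. By Lemma 3, the $j$-th iteration of such an excursion increases $w$ by at most $h(2\beta^j+4a)$. The case $w<-1$ is symmetric. Thus all differences are $O(n)$, and $|\ell_k|=O(n)$ for every $k$.

Consecutive clock slopes differ by $1/(2S+2)$. Hence stage $k$ can attain the maximum only when $c$ is within $O(nS)$ of $[c_{k-1},c_k]$.

Until the clock reaches $c_{S+1}$, its gradients lie in $[-1,-\frac12]$, so its speed $-U_t$ lies in $[\frac14,1]$. After $j$ iterations in which only stage $k$ is active, its speed is $\varsigma_k/(1+\kappa\varsigma_k)+O(\beta^j)$. Weight decay moves a coordinate of size at most $D$ by at most $a$ over the whole run, by (6). Crossing each interval $[c_{k-1},c_k]$ therefore takes time $\Theta+O(nS)$.

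Consequently, stage $k$ is active only at times within $O(nS^2)$ of its *nominal period* $[(k-1)\Theta,k\Theta]$. It is the only active stage on a deterministic *core*, obtained by removing a time $O(nS^2)$ from each end of that period.

After the last working stage the cells receive zero gradients, and momentum moves them by a further $O(hW)$ at most. The clock never receives a positive gradient, so no working stage becomes active again. The clock reaches $c_{S+1}$ before time $2n/a$ and overshoots by $O(hW)$. Thus $\|\theta_t\|\le D$ for all $t\le T$. If $\lambda_0=0$, the loss is zero from time $2n/a$ on.

**Step 3: the errors.** Apply Lemma 4, with $D_0=O(n)$, to both working cells in every core. In an odd stage of comparison $i$, take $\bar\pi_t$ to be the batch average of $-\psi_{\omega^*_{<i}}$ for the first cell and of $+\psi_{\omega^*_{<i}}$ for the second. In an even stage, exchange the cells. The string $\omega^*$ does not depend on the training examples, so these sequences are i.i.d. and independent of the coins.

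Let $E$ be the sum of the $2S$ variables $E_I$ and a deterministic term $O(anS^3)$. By (4), the deterministic term covers the time outside the cores. It also covers weight decay and leftover momentum. We have $\mathbb E\,E=O(anS^3)$. For small $c_*$, Markov's inequality gives $E\le1/J$ with probability at least $1-\delta$. Assume this event.

**Step 4: the computation.** We show by induction over the cores that (7) holds throughout each core. Where it holds, the actual signals equal the sequences $\bar\pi$.

Since $2a\Theta=1/J$, a completed odd stage of comparison $i$ changes $(u_i,u_i')$ by
$$\Big(\frac{G(1/8)\,\mu_i}{J},\ -\frac{G(1/4)\,\mu_i}{J}\Big),$$
up to errors counted in $E$. The following even stage gives the same two changes in the opposite order. Each completed pair of stages thus adds $\Gamma\mu_i/J$ to both sums, where $\Gamma=G(1/8)-G(1/4)\ge\kappa/16$.

Hence the two sums agree at the start of each pair, up to errors counted in $E$. During a pair, (4) shows that each moves by at most $8a\Theta=4/J$. So $|u_i'-u_i|\le9/J<\alpha\nu/2$, which is the second condition in (7).

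A completed comparison $j$ leaves $u_j$ at $\Gamma\mu_j$, up to errors counted in $E$, and $\omega_j^*\Gamma\mu_j\ge3\nu$. In later stages each coordinate of this cell receives gradients of size at most $a\alpha$. These move $u_j$ by at most $2a\alpha\cdot2n/a=\nu$ in total. Therefore $\omega_j^*u_j\ge3\nu-\nu-1/J\ge\nu$ from then on. This closes the induction, and shows that $\omega_j^*u_j\ge\nu$ for all $j\le n$ at iteration $T$.

**Step 5: the model and the scale.** Draw independent signs $\omega_j$ whose means are $u_j/\nu$ clipped to $[-1,1]$, and predict with $f_\omega$. This model is $O(\sqrt n/\nu)$-Lipschitz and equals $f_{\omega^*}$ at iteration $T$.

Finally, use the loss $\theta\mapsto\gamma_0\,\ell(D\theta)/D$, and evaluate the model at $D\theta$. This loss is $\gamma$-Lipschitz. It vanishes at a point of the unit ball, so it is at most $2\gamma$ there. If $\theta_t$ is the AdamW run on it, then $D\theta_t$ follows (2) with $h=D\kappa\eta$ and $\lambda_0=\eta\lambda$. For a sufficiently large polynomial $Q$, condition (5) implies (6). ∎

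The loss in Theorem 1 does not depend on $\beta_1$, $\beta_2$, $\eta$ or $b$. In particular, the conclusion persists as $\eta\to0$ with $\eta T$ fixed.

**Corollary 1.** Consider any deep network with $K_0$ weights and any training loss whose partial derivatives in the weights are bounded by one. Train it by $T_0$ steps of gradient descent on the risk, with an error of at most $\tau$ in each gradient coordinate. For every $\gamma>0$, Adam and AdamW on a convex $\gamma$-Lipschitz loss return, with probability at least $0.99$, a network produced by such a run. The overhead is $\operatorname{poly}(K_0,T_0,1/\tau,1+\epsilon/\gamma)$.

*Proof.* This training procedure is a $(T_0,K_0,\tau)$-algorithm, so Theorem 1 applies. ∎

### 5.2 SGD and the Role of the Lipschitz Constant

Let $H$ be a closed convex subset of the unit ball, and fix $\theta_0\in H$. In this subsection each update is followed by Euclidean projection onto $H$. This includes unprojected runs that stay in the unit ball. We use only one property of the optimizer: for every $t$ and every fixed $\vartheta\in H$,
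$$\mathbb E\|\theta_t-\vartheta\|^2\le\mathbb E\|\theta_{t-1}-\vartheta\|^2+2h_t\,\mathbb E[R(\vartheta)-R(\theta_{t-1})]+e_t.\tag{8}$$
Define the *budget* $B=\max(1,\gamma\sum_th_t)$ and the *defect* $\mathcal E=\sum_te_t$.

**Lemma 5.** On a convex $\gamma$-Lipschitz loss, SGD satisfies (8) with $\mathcal E=\gamma^2\sum_th_t^2$. Adam satisfies (8) with $h_t=\eta/\epsilon$ and
$$\mathcal E\le\frac{4B^2}{(1-\beta_1)T}+\frac{4B\gamma}\epsilon .$$

For SGD with equal steps and a fixed budget, the defect tends to zero as $T$ grows. For Adam, a term proportional to the Lipschitz constant remains.

**Theorem 2.** Suppose that the input distribution is known and that every label has conditional probability at least $p>0$ at every input. Fix a convex $\gamma$-Lipschitz loss in any dimension, step sizes $h_1,\dots,h_T$, and $\zeta\in(0,1]$. There is an $(r,q,1/q)$-algorithm with
$$r=\Big\lceil\frac1p\ln\frac{17B}\zeta\Big\rceil,\qquad q=\Big\lceil\frac{256B^2}{p\zeta^2}\Big\rceil,$$
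whose every legal output $\vartheta\in H$ satisfies $\mathbb E\|\theta_T-\vartheta\|^2\le\mathcal E+\zeta$ for every process in $H$ that starts at $\theta_0$ and obeys (8).

*Proof.* Regard the coin as part of $z$. A query that uses the coin can be replaced by its average over the coin. Let $P_0$ be the product of the known law of $(x,\xi)$ with counting measure on $Y$. Then $pP_0\le P\le P_0$, and $P_0$ has mass at most $1/p$.

The algorithm updates a whole path in each round. After round $j$ it holds points $\vartheta^j_t\in H$ and subgradients $g^j_t(z)\in\partial\ell(\vartheta^j_t;z)$ for $1\le t\le T$. For $j=0$ these are arbitrary. Put
$$\mathcal D_t^j(\theta,z)=\ell(\theta;z)-\ell(\vartheta_t^j;z)-\langle g_t^j(z),\theta-\vartheta_t^j\rangle,\qquad\mathcal D_t^j(\theta)=\int\mathcal D_t^j(\theta,z)\,dP_0 .$$
On $H$ we have $0\le\mathcal D_t^j(\theta,z)\le4\gamma$.

**One round of queries.** We estimate all the vectors $m_t=\mathbb E_Pg_t^j$ at once. Stack the vectors $\sqrt{h_t/\sum_kh_k}\;g_t^j(z)/\gamma$ into one vector $\Psi(z)$, which has norm at most one. Let $\iota=\zeta/(16B)$.

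The known matrix $\int\Psi\Psi^\top dP_0$ has trace at most $1/p$, so at most $q$ of its eigenvalues exceed $\iota^2$. Query the components of $\Psi$ along the corresponding orthonormal eigenvectors. On their span the estimation error is at most $1/\sqrt q\le\iota$. For a unit vector $v$ orthogonal to that span,
$$\langle v,\mathbb E_P\Psi\rangle^2\le\int\langle v,\Psi\rangle^2dP_0\le\iota^2 .$$
We thus know $\mathbb E_P\Psi$ to within $2\iota$. By Cauchy–Schwarz, this gives estimates $\hat m_t$ with $\sum_th_t\|\hat m_t-m_t\|\le\zeta/8$.

**The new path.** Let $\mathcal M_t(\theta)=\langle\hat m_t,\theta\rangle+\mathcal D_t^j(\theta)$. Set $\vartheta^{j+1}_0=\theta_0$ and
$$\vartheta_t^{j+1}=\operatorname*{argmin}_{\theta\in H}\Big\{\mathcal M_t(\theta)+\frac{\|\theta-\vartheta_{t-1}^{j+1}\|^2}{2h_t}\Big\}.$$
The function $\mathcal M_t$ equals $\int\ell\,dP_0$ plus an affine function. By the subdifferential sum rule, the algorithm can choose subgradients $g_t^{j+1}(z)$ that certify optimality of $\vartheta_t^{j+1}$. With this choice, for all $\theta\in H$,
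$$\mathcal M_t(\vartheta_t^{j+1})-\mathcal M_t(\theta)\le\frac{\|\theta-\vartheta_{t-1}^{j+1}\|^2-\|\theta-\vartheta_t^{j+1}\|^2}{2h_t}-\mathcal D_t^{j+1}(\theta).\tag{9}$$

Up to a constant, $R(\theta)$ equals $\langle m_t,\theta\rangle+\mathbb E_P\mathcal D_t^j(\theta,z)$. Since $pP_0\le P\le P_0$, it follows that
$$R(\vartheta_t^{j+1})-R(\theta)\le\mathcal M_t(\vartheta_t^{j+1})-\mathcal M_t(\theta)+(1-p)\mathcal D_t^j(\theta)+2\|\hat m_t-m_t\|.\tag{10}$$

**Contraction.** Fix the answers to the queries, so that all the paths are deterministic. Use (9) and (10) at $\theta=\theta_{t-1}$, substitute into (8) with $\vartheta=\vartheta_t^{j+1}$, and sum over $t$. This gives
$$\mathbb E\|\theta_T-\vartheta_T^{j+1}\|^2\le\mathcal E+\frac\zeta2+2\big[(1-p)\Delta_j-\Delta_{j+1}\big],$$
where $\Delta_j=\sum_th_t\,\mathbb E\,\mathcal D_t^j(\theta_{t-1})\in[0,4B/p]$.

Output the average of $\vartheta_T^{j+1}$ over $0\le j<r$, with weights proportional to $(1-p)^{r-1-j}$. The bracketed terms telescope, and their contribution is at most
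$$\frac{8B(1-p)^r}{1-(1-p)^r}\le\frac\zeta2 .$$
Convexity of the squared norm finishes the proof. ∎

Theorem 2 concerns the iterate itself and does not assume that it is near a minimizer. It therefore also covers early stopping and the implicit bias of SGD.

## 6 Evaluation on the Prefix Parity Problem

We now compare the optimizers on the problem of Section 4. The natural cost of a run is $B\Lambda$. The budget $B$ bounds the distance travelled by the parameters, and $\Lambda$ converts that distance into a change of predictions.

**Corollary 2.** There are absolute constants $c,C>0$ such that the following hold for all large $d$.

- (a) For all $\gamma,\epsilon>0$, let $Q=(d(1+\epsilon/\gamma))^C$. There are a convex $\gamma$-Lipschitz loss with $4d+1$ parameters and a $Q$-Lipschitz model on which Adam and AdamW, under (5), return $\chi_s$ exactly with probability at least $0.99$ for every $s$.
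- (b) Take any convex $\gamma$-Lipschitz loss in any dimension and any $\Lambda$-Lipschitz model with $\Lambda\ge1$. Run SGD with $\gamma^2\sum_th_t^2\le1/(200\Lambda^2)$. If its expected error is at most $1/3$ for every $s$, then $B\Lambda\ge e^{c\sqrt d}$.
- (c) On any loss and model as in (b), run Adam for $T\ge1600B^2\Lambda^2/(1-\beta_1)$ iterations. If its expected error is at most $1/3$ for every $s$, then
$$B\Lambda^2\ge\min\Big\{e^{c\sqrt d},\ \frac\epsilon{1600\gamma}\Big\}.$$

*Proof.* The queries (1) already have the form given by Lemma 2, with $n=d$, $\sigma=1/(2d)$ and no randomness. The proof of Theorem 1 then gives (a).

For (b), apply Theorem 2 with $p=1/4$ and $\zeta=1/(200\Lambda^2)$. Every legal output satisfies $\mathbb E\|\theta_T-\vartheta\|\le1/(10\Lambda)$, so $f^\vartheta$ has error at most $1/3+1/10$. Now apply Lemma 1 with $\tau=1/q$ and $m=\lceil\log_2(100rq^3)\rceil$. We obtain
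$$\frac12-\frac{rm}{2d}-\frac1{100}\le\frac13+\frac1{10},$$
and hence $rm\ge d/10$. Both $r$ and $m$ are $O(\log(2B\Lambda))$, which proves (b).

For (c), suppose that $B\Lambda^2<\epsilon/(1600\gamma)$. Lemma 5 then gives $\mathcal E\le1/(200\Lambda^2)$, and the argument for (b) applies. ∎

For equal steps, the hypothesis of (b) holds once $T\ge200B^2\Lambda^2$. Parts (a) and (b) therefore concern the same regime, in which the learning rate is small and the budget is fixed. In this regime no number of fresh examples, and no choice of convex loss, makes the cost of SGD polynomial. We do not claim a lower bound for SGD with large steps.

Parts (a) and (c) determine the effect of the Lipschitz constant up to a polynomial. For $d\le\epsilon/\gamma\le e^{c\sqrt d}$, the least cost at which small-step Adam learns the problem on a convex $\gamma$-Lipschitz loss is $(\epsilon/\gamma)^{\Theta(1)}$. The upper bound follows from (a) with $T=\lceil Q/\eta\rceil$, which gives $B\le2Q$.

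## 7 Conclusion

We have shown that a convex loss with a small Lipschitz constant and a small maximum value places very different limits on SGD and on Adam. Under label noise and a known input distribution, it confines small-step SGD to logarithmically many rounds of statistical queries. Adam and AdamW retain the power of all statistical query algorithms, at a cost polynomial in $1+\epsilon/\gamma$. The difference comes from adaptivity itself, because gradient noise can change the effective learning rate of selected coordinates during training.

Two questions remain open. One is the exact exponent of $\epsilon/\gamma$ in the cost. The other is whether the same mechanism operates for losses used in practice, such as those compared in [1].

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

Write $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$, so that $|\varphi_1|\le1$ and
$$\mathbb E\varphi=\mathbb E\varphi_0+\tfrac12\mathbb E[\varphi_1\chi_s].$$
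In round $j$, define the *ideal answer* by restricting the last expectation to levels $l\le jm$. By induction, the ideal transcript of the first $j$ rounds depends only on $s_1,\dots,s_{jm}$.

Put $k=(j-1)m$ and fix $s_1,\dots,s_k$. This fixes the ideal queries of round $j$. Average over the remaining bits of $s$. By orthogonality of parities, the mean square of the omitted term is at most the probability that two independent inputs have levels above $k+m$ and agree on all coordinates after $k$. That probability is at most $2^{-m}$.

By Markov's inequality and a union bound, all ideal answers are within tolerance except with probability $rq2^{-m}/\tau^2$. Use them in that case, and use exact answers otherwise. The ideal output does not depend on $s_l$ for $l>rm$, so its average error on each such level is $1/2$. The bound follows. ∎

### A.2 Proof of Lemma 2

Decrease $\tau$ by at most a factor of two so that $2/\tau$ is an integer, and pad the algorithm to exactly $rq$ queries. For each query position, draw an independent shift $\upsilon$ uniformly from $[0,\tau)$. Replace the query $\varphi$ by the $2/\tau$ comparisons $(\varphi-y_k)/2$, with thresholds $y_k=-1+\upsilon+k\tau$ for $0\le k<2/\tau$.

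Given signs for these comparisons, answer the query with the largest threshold whose sign is positive, or with $-1$ if there is none. This defines $\psi_\omega$ and $f_\omega$, with $n=2rq/\tau$.

Let $\omega^*$ consist of the true signs of the means. Its answers are within $\tau$, so $f_{\omega^*}$ is legal. Each query along this path is independent of its own shift. Its mean is therefore within $2\sigma$ of a threshold with probability at most $4\sigma/\tau$. Take $\sigma=\delta\tau/(4rq)$ and apply a union bound. ∎

### A.3 Proof of Lemma 3

(a) For $i\le t$, the weights of age at least $i$ sum to $(\beta_j^i-\beta_j^t)/(1-\beta_j^t)\le\beta_j^i$. Summing over $i\ge1$ bounds the mean age.

(b) Let $m_t=(1-\beta_j^t)(\mathcal A_je)_t$ and $m_0=0$. Then $m_t-e_t=\beta_j(m_{t-1}-m_t)/(1-\beta_j)$. These terms telescope to at most $2W$ in absolute value. Also $|(\mathcal A_je)_t-m_t|\le\beta_j^t$, and these terms sum to at most $W$.

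(c) Oddness is clear. Both $\mathcal A_1g$ and the weighted Euclidean seminorm $\sqrt{\mathcal A_2g^2}$ are 1-Lipschitz in the supremum norm. The numerator of $U_t$ has size at most one, its denominator is at least one, and $\kappa\le1$. ∎

### A.4 Proof of Lemma 4

For $0\le N\le1/4$,
$$-G'(N)=\kappa\,\frac{1+c_\beta+(1-c_\beta)\kappa N}{(1+\kappa N)^3}\ge\frac\kappa2 .$$
This proves the first claim. Below, $i$ denotes the position of $t$ within $I$.

**The noise is almost always $-N\xi_t$.** On $I$ we have $\rho_t^2=N^2$, so $(\mathcal A_2\rho^2)_t=N^2+O(\beta^i)$. By Lemma 3(c) and $\lambda_0D_0\le ha$,
$$w_t-w_{t-1}=-\frac{2h(\mathcal A_1\rho)_t}{1+\kappa N}+O(ha+h\beta^i).$$
Sum $w_t^2-w_{t-1}^2$ over $I$. Using $h|I|\le1/a$ and $hW\le a$, we obtain
$$h\sum_{t\in I}w_{t-1}(\mathcal A_1\rho)_t=O(D_0^2).$$

The difference $w$ moves by $O(h)$ per iteration. By Lemma 3(a), $w_{t-1}(\mathcal A_1\rho)_t$ is within $O(hW)$ of the $\mathcal A_1$-average of the sequence $w_{k-1}\rho_k$. Lemma 3(b) now gives $h\sum_{t\in I}w_{t-1}\rho_t=O(D_0^2)$.

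Let $e_t=|\rho_t+N\xi_t|$ on $I$, and $e_t=0$ elsewhere. The quantity $\rho_t+N\xi_t$ vanishes when $|w_{t-1}|<1$. Otherwise it is zero or has the sign of $w_{t-1}$. Thus $e_t\le w_{t-1}(\rho_t+N\xi_t)$ on $I$. Since $\mathbb E[w_{t-1}\xi_t]=0$,
$$\mathbb E\Big[h\sum_te_t\Big]=O(D_0^2).\tag{11}$$

**Expansion of the response.** At iteration $t$, put
$$P_1=\mathcal A_1\rho,\qquad P_2=\mathcal A_1\pi,\qquad P_3=\mathcal A_2\rho^2,\qquad P_4=\mathcal A_2(\rho\pi).$$
By (4), the iterations with $i<W$ contribute $O(a)$ to $h\sum V_t$. At the others $P_3\ge N^2/2$, and Taylor expansion in $a$ gives
$$V_t=2a\left[\frac{P_2}{1+\kappa\sqrt{P_3}}-\frac{\kappa P_1P_4}{\sqrt{P_3}\,(1+\kappa\sqrt{P_3})^2}\right]+O(a^2).$$
In this range the bracket is an $O(1)$-Lipschitz function of $P_1,\dots,P_4$. The $O(a^2)$ terms contribute $O(a)$ to $h\sum V_t$.

Extend $(\xi_t,\bar\pi_t)_{t\in I}$ into the infinite past by independent copies. Let $\bar{\mathcal A}_j$ be the average with weight $(1-\beta_j)\beta_j^k$ at age $k\ge0$. Replace $\rho$, $\pi$ and $\mathcal A_j$ by $-N\xi$, $\bar\pi$ and $\bar{\mathcal A}_j$. The bracket becomes
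$$Y_t=\frac{\bar{\mathcal A}_1\bar\pi}{1+\kappa N}-\frac{\kappa N\,(\bar{\mathcal A}_1\xi)\,\bar{\mathcal A}_2(\xi\bar\pi)}{(1+\kappa N)^2}.$$
If $\pi=\bar\pi$ on $I$, this replacement changes each of $P_1,\dots,P_4$ by $O\big(\beta^i+(\mathcal A_1e)_t+(\mathcal A_2e)_t\big)$. By Lemma 3(b), on that event
$$\Big|h\sum_{t\in I}(V_t-2aY_t)\Big|=O(a)\Big(1+h\sum_te_t\Big).\tag{12}$$

**Mean and variance.** By independence,
$$\mathbb E\big[(\bar{\mathcal A}_1\xi)\,\bar{\mathcal A}_2(\xi\bar\pi)\big]=\mu\sum_{k\ge0}(1-\beta_1)(1-\beta_2)(\beta_1\beta_2)^k=c_\beta\mu .$$
Hence $\mathbb EY_t=G(N)\mu$.

Deleting the terms of age at least $k$ changes $Y_t$ by $O(\beta^k)$ and makes it independent of $Y_{t-k}$. So the covariance at lag $k$ is $O(\beta^k)$, and the variance of $h\sum_{t\in I}Y_t$ is $O(h^2|I|W)=O(1)$.

Let $E_I$ be the right side of (12) plus $2a\,\big|h\sum_{t\in I}(Y_t-G(N)\mu)\big|$. By (11) and the variance bound, $\mathbb E\,E_I=O(aD_0^2)$. ∎

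### A.5 Proof of Lemma 5

Projection does not increase the distance to $\vartheta$, and the conditional mean of $g_t$ is a subgradient of $R$ at $\theta_{t-1}$. For SGD, expanding the square gives (8) with $e_t=h_t^2\gamma^2$.

For Adam, put $h=\eta/\epsilon$ and write the step before projection as $-h\tilde g_t$. Every coordinate of $\sqrt{\mathcal A_2g^2}$ is at most $\gamma$. Therefore $\|\tilde g_t\|\le\gamma$ and $\|\tilde g_t-(\mathcal A_1g)_t\|\le\gamma^2/\epsilon$, and
$$\|\theta_t-\vartheta\|^2\le\|\theta_{t-1}-\vartheta\|^2-2h\langle(\mathcal A_1g)_t,\theta_{t-1}-\vartheta\rangle+\frac{4h\gamma^2}\epsilon+h^2\gamma^2 .$$
For $k\le t$ we have $\|\theta_{t-1}-\theta_{k-1}\|\le h\gamma(t-k)$, so
$$\mathbb E\langle g_k,\theta_{t-1}-\vartheta\rangle\ge\mathbb ER(\theta_{t-1})-R(\vartheta)-2h\gamma^2(t-k).$$
Averaging over $k$ with Lemma 3(a) gives (8) with
$$e_t=\frac{4h^2\gamma^2}{1-\beta_1}+\frac{4h\gamma^2}\epsilon .$$
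Summing over $t$ and using $\gamma hT\le B$ completes the proof. ∎
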